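\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\normalsize\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PH}{\mathcal{P}_{\hat T}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

{\LARGE\noindent A Single-Induction Proof of the Learning Bound\\ for Domain Adaptation with Extra Features\par}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}{\bf Abstract}\end{center}
In unsupervised domain adaptation, a model is often trained on labels that have been carried over from another domain. Aritake and Hino bounded the target loss of such a model by its training loss, a complexity term, and the Wasserstein distance from the estimated target distribution to the true one. Their proof rests on the standard Rademacher analysis, which consists of a concentration inequality, a symmetrization argument, and a contraction principle. In this paper, we prove the bound without invoking any of the three. A four-line inequality replaces one centered loss term directly by a linear term with a random sign, and a single induction over the sample then gives the high-probability estimate. The proof is self-contained and loses nothing in the constants.

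\section{Introduction}
A model is useful when its loss is small on the distribution where it will be deployed. In unsupervised domain adaptation this loss cannot be observed, because the target data carry no labels. One remedy is to transfer labels from a source domain by optimal transport (OT) and to train on the result. Two errors then arise: the transferred labels may be wrong, and the sample is finite.

\citet{AH22} developed this approach for target domains with extra features that are absent from the source domain. Their main result (Theorem~1 of their paper) controls both errors for models in a ball of a reproducing kernel Hilbert space (RKHS). Most of the work lies in the second error, for which they quote the Rademacher generalization bound and the contraction principle. Written out in full, this route has three stages. A martingale induction shows that the largest gap between expected and empirical loss is concentrated. A second, independent sample is then swapped at random with the first, in order to introduce random signs. Finally, another induction removes the loss function.

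We observe that the middle stage is unnecessary. The usual proof of contraction uses a random sign only to produce two copies of the loss with opposite signs, and a centered loss already consists of two such copies. The loss can therefore be removed on the original sample, during the same induction that proves concentration.

The paper makes the following contributions.
\begin{enumerate}
\item We give a four-line proof of a replacement inequality (Lemma~\ref{lem:replace}) that does the work of both symmetrization and contraction, with no second sample.
\item We deduce the full theorem of \citet{AH22} by one induction. The only auxiliary result beyond elementary inequalities is Hoeffding's lemma, whose short proof is included.
\end{enumerate}

Section~\ref{sec:related} reviews earlier proofs and the ideas that we borrow. Section~\ref{sec:formulation} fixes the setting. Section~\ref{sec:theory} states the bound and compares the two routes to it, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

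\section{Related Work}\label{sec:related}
\subsection{Learning Bounds in Domain Adaptation}
Comparing a trained model with a reference model through the triangle inequality is a standard device in adaptation theory \citep{BD10}. \citet{RHS17} combined it with the Wasserstein distance. \citet{CFHR17} treated joint distributions of features and labels and introduced probabilistic transfer Lipschitzness. \citet{AH22} applied their argument to the true and estimated target distributions. The transport step of our proof is this same argument in condensed form.

\subsection{Uniform Bounds for Lipschitz Losses}
The three-stage analysis is that of \citet{KP02} and \citet{BM02}, and the latter paper also contains the computation for an RKHS ball that we use. The analysis relies on the inequality of \citet{McD89} and the contraction principle of \citet{LT91}. It remains the standard presentation; see \citet{KST08} for linear classes and \citet{Sut25} for a recent exposition.

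The simplest proof of contraction known to us is due to \citet{MZ03}; see also \citet{Mau16}. It writes the average over one sign as a supremum over pairs of functions, and it drops an absolute value by exchanging the two functions. We use this exchange in Lemma~\ref{lem:replace}.

\subsection{Potential Functions in Online Learning}
\citet{RST10} symmetrize one observation at a time, using an independent copy of it and then splitting a supremum in two. \citet{RSS12} build potential functions in which the past enters through observed losses and the future through random signs, and they combine these with the Hoeffding--Azuma inequality. Our interpolating sequence has the form of their potentials.

Lemma~\ref{lem:replace} could also be obtained from one symmetrization step followed by one contraction step. What we add is its direct proof and the resulting single induction. We are not aware of an earlier proof arranged in this way.

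\section{Problem Formulation}\label{sec:formulation}
\subsection{Distributions and Losses}
Let $\Omega_t$ be the target feature space and let $\mathcal C\subset\mathbb R$ be the set of labels. A point $x=(x^c,x^e)\in\Omega_t$ has common and extra components, but the bound does not distinguish between them. We write $\PT$ for the true target distribution on $\Omega_t\times\mathcal C$. The estimated target distribution $\PH$ results from replacing true labels with estimated ones, so the two distributions have the same feature marginal. The training sample $Z_i=(X_i,Y_i)$, $i=1,\dots,N_t$, is drawn independently from $\PH$.

For a loss $\Loss:\mathbb R^2\to[0,\infty)$ and a model $f:\Omega_t\to\mathbb R$, put $\ell_f(x,y)=\Loss(y,f(x))$ and
\[
\err_T(f)=\int\ell_f\,d\PT,\qquad
\err_{\hat T}(f)=\int\ell_f\,d\PH,\qquad
\widehat{\err}_{\hat T}(f)=\frac1{N_t}\sum_{i=1}^{N_t}\ell_f(Z_i).
\]
Let $d$ be a nonnegative cost on pairs of features, such as a distance or its square. For a weight $\alpha$, define
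\[
W(\PH,\PT)=\inf_{\pi}\int\bigl\{\alpha\, d(\hat x,x)+\Loss(\hat y,y)\bigr\}\,d\pi(\hat x,\hat y;x,y),
\]
where $\pi$ ranges over the couplings of $\PH$ and $\PT$. All given functions, including the kernel below, are measurable.

\subsection{The Common Feature Marginal}
\citet{AH22} record the equality of the feature marginals for pseudo-labeled distributions in their Section~3.2, and they use it in the first chain of inequalities of their proof. It is not repeated in the statement of their theorem, but it cannot be omitted.

To see this, let $\Omega_t=\{u,v\}$, $d(u,v)=1$, $\mathcal C=\{0\}$ and $\Loss(y,y')=|y-y'|$. Take the unit ball for the kernel $\mathbf 1\{x=x'\}$ and the reference model $f_0=0$. Let $\PH$ and $\PT$ be the point masses at $(u,0)$ and $(v,0)$. The indicator of $v$ minimizes the empirical loss and has target loss $1$, whereas the bound below would be $\lambda+O(N_t^{-1/2})$ for every $\lambda>0$.

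\section{Theoretical Analysis of the Trained Model}\label{sec:theory}
\subsection{Learning Bound in the Target Domain}
The reference model is required to vary slowly along a transport plan, in the following sense \citep{CFHR17}.

\begin{definition}[Probabilistic Transfer Lipschitzness]
Given $\phi:(0,\infty)\to[0,1]$, we call a function $f_0$ and a coupling $\pi$ \emph{$\phi$-Lipschitz transferable} when
\[
\pi\bigl\{|f_0(\hat x)-f_0(x)|>\lambda\, d(\hat x,x)\bigr\}\le\phi(\lambda)\qquad\text{for every }\lambda>0.
\]
\end{definition}

The hypotheses are those of \citet{AH22}.
\begin{itemize}
\item The model set is $\F=\{f\in\mathcal H:\|f\|_{\mathcal H}\le a\}$, where $\mathcal H$ is the RKHS of a kernel $K$ on $\Omega_t$ with $K(x,x)\le\Lambda^2$.
\item The loss is symmetric and obeys the triangle inequality. Moreover,
\[
|\Loss(y_1,y_2)-\Loss(y_1,y_3)|\le k|y_2-y_3|,\qquad L_0=\sup_{y\in\mathcal C}\Loss(0,y)<\infty.
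\]
\item The reference model $f_0$ satisfies $|f_0(x)-f_0(x')|\le M$ for all $x,x'$.
\item For the weight $\alpha$ under consideration, $f_0$ and an optimal plan $\pi^*$ for $W(\PH,\PT)$ are $\phi$-Lipschitz transferable.
\end{itemize}
They take $f_0$ to minimize the target loss over some class, but this property is not needed.

\begin{theorem}[\citealp{AH22}]\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $f\in\F$ and every $\lambda>0$, with $\alpha=k\lambda$,
\begin{align*}
\err_T(f)\le{}&\widehat{\err}_{\hat T}(f)+\frac{2ka\Lambda}{\sqrt{N_t}}+(L_0+ka\Lambda)\sqrt{\frac{\ln(1/\delta)}{2N_t}}\\
&+W(\PH,\PT)+2\err_T(f_0)+kM\phi(\lambda).
\end{align*}
In particular, this holds for any minimizer $\hat f_s$ of $\widehat{\err}_{\hat T}$ over $\F$.
\end{theorem}

The original statement concerns $\hat f_s$ and has $N_t$ in place of $2N_t$, so it follows at once. The slightly stronger form above is also implicit in the original proof. Our proof is given in Appendix~\ref{app:proof}.

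\subsection{Comparison with the Standard Proof}
The bound has two parts. Its second line is the cost of passing from $\PH$ to $\PT$. It follows by integrating the triangle inequality against $\pi^*$, and the appeal to Kantorovich--Rubinstein duality in the original proof is not needed.

Its first line bounds $\err_{\hat T}(f)$, and the main simplification is here. We interpolate between the sum of the centered losses and a randomly signed sum that is linear in $f$, changing one term at each step. The supremum of the linear sum over $\F$ is a Hilbert norm. Lemma~\ref{lem:replace} says that the interpolation is a supermartingale, so the same sequence controls both the mean and the tail. Table~\ref{tab:compare} lists what each route requires when all quoted results are proved.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the estimate for $\err_{\hat T}(f)$.}\label{tab:compare}
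\begin{tabular}{lcc}
\hline
& Standard proof & This paper\\
\hline
Inductions over the sample & two & one\\
Independent second sample & yes & no\\
Invariance under swapping the two samples & yes & no\\
Rademacher complexity of the loss class & yes & no\\
Exchange of two functions in a supremum & yes & yes\\
Hoeffding's lemma & yes & yes\\
Second moment of a signed sum in $\mathcal H$ & yes & yes\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We derived the learning bound of \citet{AH22} from the triangle inequality, one replacement inequality, and one induction. The Hilbert structure serves only to bound the models and the initial value of the interpolation, so the induction also applies to other bounded model sets.

Like the original theorem, the result treats the estimated labels as part of an independent sample from a fixed distribution. It does not address the dependence that arises when those labels are computed from the same target sample.

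\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{PROOFS}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Write $n=N_t$ and $B=L_0+ka\Lambda$. For $f\in\F$ we have $|f(x)|=|\langle f,K(\cdot,x)\rangle|\le a\Lambda$, and hence $0\le\ell_f\le B$. All suprema are over $\F$. Their measurability is checked in Appendix~\ref{app:meas}.

\paragraph{Transport.}
Fix $f\in\F$ and $\lambda>0$, and let $(\hat X,\hat Y;X,Y)\sim\pi^*$. Then
\begin{align}
\err_T(f)-\err_T(f_0)
&\le\E\,\Loss(f_0(X),f(X))=\E\,\Loss(f_0(\hat X),f(\hat X))\nonumber\\
&\le\E\bigl[\Loss(\hat Y,f(\hat X))+\Loss(\hat Y,Y)+\Loss(Y,f_0(X))+k|f_0(\hat X)-f_0(X)|\bigr]\nonumber\\
&\le\err_{\hat T}(f)+\err_T(f_0)+W(\PH,\PT)+kM\phi(\lambda).\label{eq:transport}
\end{align}
The first line uses the triangle inequality and the common feature marginal. The second uses the triangle inequality along $f(\hat X),\hat Y,Y,f_0(\hat X)$, followed by the Lipschitz property. The third holds because $\alpha=k\lambda$ and $|f_0(\hat X)-f_0(X)|\le\lambda d(\hat X,X)$ outside an event of probability at most $\phi(\lambda)$, on which this difference is at most $M$.

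\paragraph{Replacing one term.}
Let $D_f(z)=\err_{\hat T}(f)-\ell_f(z)$ be the centered loss.

\begin{lemma}[Replacement inequality]\label{lem:replace}
Let $Z=(X,Y)\sim\PH$, and let $\sigma$ be an independent uniform sign. For every bounded $A:\F\to\mathbb R$,
\[
\E\sup_f\{A(f)+D_f(Z)\}\le\E\sup_f\{A(f)+2k\sigma f(X)\}.
\]
\end{lemma}

\begin{proof}
Give half of $A$ to each of the two terms of $D_f$:
\begin{align}
\E\sup_f\{A(f)+D_f(Z)\}
&\le\sup_f\bigl\{\tfrac12A(f)+\E\,\ell_f(Z)\bigr\}+\E\sup_g\bigl\{\tfrac12A(g)-\ell_g(Z)\bigr\}\nonumber\\
&\le\E\sup_{f,g}\bigl\{\tfrac12A(f)+\tfrac12A(g)+\ell_f(Z)-\ell_g(Z)\bigr\}\label{eq:inside}\\
&\le\E\sup_{f,g}\bigl\{\tfrac12A(f)+\tfrac12A(g)+kf(X)-kg(X)\bigr\}\label{eq:lip}\\
&=\E\sup_f\{A(f)+2k\sigma f(X)\}.\label{eq:sign}
\end{align}
Line~\eqref{eq:inside} moves the first supremum inside the expectation and adds the two expectations. Line~\eqref{eq:lip} uses $\ell_f(Z)-\ell_g(Z)\le k|f(X)-g(X)|$. The absolute value can be dropped because the other terms are symmetric in $f$ and $g$. In line~\eqref{eq:sign}, the suprema over $f$ and over $g$ are the contributions of $\sigma=1$ and $\sigma=-1$.
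\end{proof}

\paragraph{The induction.}
Let $\sigma_1,\dots,\sigma_n$ be uniform signs, independent of each other and of the sample. For $j=0,\dots,n$, define a function of $Z_1,\dots,Z_j$ by
\[
U_j=\E_{>j}\sup_f\Bigl\{\sum_{i\le j}D_f(Z_i)+2k\sum_{i>j}\sigma_if(X_i)\Bigr\},
\]
where $\E_{>j}$ integrates out the pairs $(Z_i,\sigma_i)$ with $i>j$. At the two ends,
\begin{equation}\label{eq:ends}
U_n=n\sup_f\bigl\{\err_{\hat T}(f)-\widehat{\err}_{\hat T}(f)\bigr\},\qquad
U_0=2ka\,\E\Bigl\|\sum_{i}\sigma_iK(\cdot,X_i)\Bigr\|_{\mathcal H}\le2ka\Lambda\sqrt n.
\end{equation}
The last inequality holds because the squared norm has mean $\sum_i\E K(X_i,X_i)\le n\Lambda^2$.

Now fix $j\ge1$ and $Z_1,\dots,Z_{j-1}$. Apply Lemma~\ref{lem:replace} to $(Z_j,\sigma_j)$ with
\[
A(f)=\sum_{i<j}D_f(Z_i)+2k\sum_{i>j}\sigma_if(X_i),
\]
and then take $\E_{>j}$. This gives $\E_{Z_j}U_j\le U_{j-1}$. Also, changing $Z_j$ changes each $D_f(Z_j)$ by at most $B$, so $U_j$ stays in an interval of length $B$ as $Z_j$ varies.

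A random variable $V$ with values in such an interval satisfies $\ln\E e^{tV}\le t\,\E V+t^2B^2/8$. This is the lemma of \citet{Hoe63}, and we recall its usual proof \citep{BLM13}. The two sides have the same value and first derivative at $t=0$. The second derivative of the left side is the variance of $V$ under the law reweighted by $e^{tV}$. This variance is at most $B^2/4$, since $V$ is within $B/2$ of the midpoint of the interval.

Thus $\E_{Z_j}e^{tU_j}\le e^{tU_{j-1}+t^2B^2/8}$ for $t>0$, and induction on $j$ gives $\E e^{t(U_n-U_0)}\le e^{nt^2B^2/8}$. Suppose that $B>0$. For $s>0$, Markov's inequality with $t=4s/(nB^2)$ yields
\[
\Pr\{U_n>U_0+s\}\le e^{-2s^2/(nB^2)}.
\]
Take $s=B\sqrt{n\ln(1/\delta)/2}$ and use Eq.~\eqref{eq:ends}. With probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{equation}\label{eq:uniform}
\err_{\hat T}(f)\le\widehat{\err}_{\hat T}(f)+\frac{2ka\Lambda}{\sqrt n}+B\sqrt{\frac{\ln(1/\delta)}{2n}}.
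\end{equation}
If $B=0$, then every $\ell_f$ vanishes and Eq.~\eqref{eq:uniform} is trivial. The event in Eq.~\eqref{eq:uniform} does not depend on $\lambda$, so combining it with Eq.~\eqref{eq:transport} proves the theorem.\qed

\subsection{A Remark on Measurability}\label{app:meas}
Measurability of the suprema is needed in the standard proof as well, where it is usually left implicit. It requires no further hypothesis. Every expression maximized above, including those in Lemma~\ref{lem:replace} for our choice of $A$, is continuous in the model. This settles the case of separable $\mathcal H$.

In general, take an orthonormal basis $(e_r)$ of $\mathcal H$. Bessel's inequality gives $\sum_r\E\,e_r(X)^2\le\Lambda^2$, so $e_r(X)=0$ almost surely for each $r$ outside a countable set $R$. Project $f$ onto the closed span of $\{e_r:r\in R\}$ and $K(\cdot,X_1),\dots,K(\cdot,X_n)$. This preserves $\err_{\hat T}(f)$ and all the values $f(X_i)$, and it does not increase the norm. Each supremum may therefore be restricted to the finite rational combinations of these functions that have norm at most $a$. They form a countable family that depends measurably on the sample.

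\end{document}
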